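# Limits of Fast Maximum Likelihood Estimation for Incomplete Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a polynomial-time algorithm can approach the maximum likelihood of an incomplete multinomial model with $K$ categories. Performance is measured on worst-case data by the factor lost in likelihood per observation. For the stable weaver algorithm of Zhang & Yin (2019), we show that this factor has order exactly $K$. A different starting point, computable in polynomial time, reduces it to $O(K/\log\log K)$. Our main result is that almost no further improvement is possible: unless 3SAT formulas of size $\nu$ can be decided in time $2^{\nu^{o(1)}}$, the best factor attainable in deterministic polynomial time is $K/(\log\log K)^{1+o(1)}$. If each observation has at most $r$ possible outcomes, for a fixed $r\ge3$, the stable weaver loses at most a factor $r$, and no smaller constant is attainable unless P = NP. The lower bounds hold on data that satisfy both assumptions of the stable weaver's convergence theory.

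## 1. Introduction

Categorical data arising from rankings, contingency tables and survival studies are often incomplete. A response may be known only up to a subset of the categories, and it may have been drawn from a restricted set of outcomes. Zhang & Yin (2019) treated both features with the stable weaver algorithm, which starts from the uniform vector and increases the likelihood until it is stationary. They pointed out that a stationary point need not be the maximum likelihood estimator (MLE). We ask how much likelihood can be lost in this way, and how much of it another fast algorithm could recover.

Let $\Omega=\{1,\dots,K\}$. The data are a list of $n$ pairs $(C_i,A_i)$ with $\varnothing\ne C_i\subsetneq A_i\subseteq\Omega$, and the likelihood is

$$L(\boldsymbol p)=\prod_{i=1}^n\frac{p(C_i)}{p(A_i)},\tag{1}$$

where

- $C_i$ is the reported set and $A_i$ is the set of possible outcomes;
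- $p(A)=\sum_{k\in A}p_k$;
- $\boldsymbol p$ is a positive probability vector, which we may leave unnormalized because (1) is scale invariant.

Replicating the data raises $L$ to a power, so we work with the likelihood per observation and the mean loss,

$$G(\boldsymbol p)=L(\boldsymbol p)^{1/n},\qquad R(\boldsymbol p)=-\log G(\boldsymbol p).$$

Let $G^*=\sup_{\boldsymbol p}G(\boldsymbol p)\le1$. An algorithm has *ratio* $\rho$ if its output always satisfies $G(\hat{\boldsymbol p})\ge G^*/\rho$. Equivalently, its log-likelihood is within $n\log\rho$ of the supremum. All algorithms are deterministic, polynomial time refers to $n$ and $K$, and logarithms are natural. Table 1 lists our results.

Table 1. Worst-case ratios. Here $c$ is an absolute constant and $r\ge3$ is fixed. Statements about the stable weaver concern data satisfying Assumptions 1 and 2 below.

| Algorithms | Upper bound | Lower bound | Hypothesis for the lower bound |
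|---|---|---|---|
| Stable weaver | $K$ | order $K$ | none |
| Polynomial time | $O\left(\dfrac K{\log\log K}\right)$ | $\dfrac K{\log\log K\,(\log\log\log K)^c}$ | 3SAT is not in time $2^{\nu^{o(1)}}$ |
| Polynomial time, all $\lvert A_i\rvert\le r$ | $r$ (stable weaver) | $r-\epsilon$ for every $\epsilon>0$ | P ≠ NP |

Section 2 reviews earlier work. Section 3 determines the order of the stable weaver's ratio and gives the improved algorithm, and Section 4 presents the lower bounds. All proofs appear in the Supplementary Material after the references.

## 2. Related Work

Iterative maximization of (1) goes back at least to Turnbull (1976), who considered censored and truncated survival times. Hunter (2004) developed minorization–maximization (MM) algorithms for ranking models, and Huang et al. (2006) studied comparisons between groups. Dong & Yin (2018) introduced the weaver algorithm, which Zhang & Yin (2019) made monotone. The log-likelihood is concave in $\boldsymbol p$ on the simplex when every $A_i=\Omega$, and concave in $\log\boldsymbol p$ when every $|C_i|=1$. For general data, these methods have no guarantee of global optimality, and we know of no published bounds on the best approximation ratio.

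The closest complexity results concern other objectives. Fotakis et al. (2021) gave an efficient method for learning a discrete distribution from sufficiently informative coarse samples, and proved hardness for a Gaussian mean observed through nonconvex sets. Guruswami et al. (2011) showed, by reduction from Unique Games, that it is hard to beat a random ordering in ordering constraint problems. Hardness of counting satisfied comparisons does not by itself transfer to likelihoods. Their result covers pairwise comparisons, for which maximizing (1) is a convex problem.

Several of our tools are known. The algorithm combines exhaustive sampling (Arora et al., 1999), pairwise independence (Chor & Goldreich, 1989) and the tangent-line surrogate of Hunter (2004). The main lower bound starts from the probabilistically checkable proofs of Dinur et al. (2015). Lemma 4 is a hardness statement for learning monomials of the kind proved by Feldman (2006), and we derive the parameters we need by the list-size argument of Dinur & Safra (2004). The new ingredients are the example in Section 3.1, the rounding in Lemma 2, and the cyclic design in Section 4.2.

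## 3. Approximation Algorithms

### 3.1. Ratio of the Stable Weaver Algorithm

The *net count* of a subset is the number of times it occurs as $C_i$ minus the number of times it occurs as $A_i$. In these terms, the two assumptions of Zhang & Yin (2019) read as follows.

**Assumption 1** *Every category lies in a subset with positive net count and in a subset, possibly $\Omega$, with negative net count.*

**Assumption 2** *For all $k\ne j$, some observation has $C_i=\{k\}$ and $j\in A_i$.*

We call data *regular* if both hold. We use three facts about the stable weaver on regular data (Zhang & Yin, 2019, Algorithm 1, equations (6)–(7) and Theorem 2). It starts from $\boldsymbol u=(1/K,\dots,1/K)^\intercal$, it fixes every stationary point, and it never decreases $L$.

**Theorem 1** *On regular data, the stable weaver has ratio at most $\max_i|A_i|\le K$. Conversely, for every $K\ge16$ there are regular data on which $\boldsymbol u$ is a strict local maximum of $L$ on the simplex, so that the iteration never moves, while $G(\boldsymbol u)=O(1/K)$ and $G^*\to1$ as $K\to\infty$.*

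To describe data sets, we write $X\succ Y$ for the observation $(C,A)=(X,X\cup Y)$, where $X$ and $Y$ are disjoint and nonempty. This is a tied ranking with two groups, and its *loss* is $\log\{1+p(Y)/p(X)\}$. Observations carry rational weights, so that $R$ is the weighted mean loss. Clearing denominators turns the weights into counts. The weight of a random observation is divided among its possible values according to their probabilities.

A *round robin* is the observation $\{k\}\succ\{j\}$ for a uniformly random pair $k\ne j$. Data containing a round robin are regular provided that each category lies in a pair that is never a reported set. This will hold in all our constructions.

For the example in Theorem 1, choose $J$ with $2^{J+3}\le K<2^{J+4}$. Take disjoint blocks $U_j,W_j$ of size $2^j$ for $j=1,\dots,J$, and let $E$ be the set of remaining categories, so that $|E|\ge2^{J+2}$. The random set $X_j$ contains one uniform element of $U_j$. Independently, with probability $6/7$, it also contains a uniform pair from $W_j$. The random set $X_E$ is a uniform singleton of $E$. With $w_j=(7/6)^j$, the comparisons are given in Table 2.

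Table 2. Comparisons on which the stable weaver does not move.

| Observation | Base weight |
|---|---|
| $X_j\succ U_{j+1}\cup W_{j+1}$, $1\le j<J$ | $w_j$ |
| $X_J\succ E$ | $w_J$ |
| $X_E\succ W_j$, $1\le j\le J$ | $w_j/7$ |
| $X_E\succ U_1\cup W_1$ | $w_0=1$ |

We multiply the base weight of each realized observation $X\succ Y$ by $1+|X|/|Y|$, which lies in $[1,2]$, and add a round robin of weight 1. The first three rows carry almost all the weight and agree with a single ordering of the categories. The next lemma turns such an ordering into a good fit.

**Lemma 1** *Let $h:\Omega\to\mathbb Z$ satisfy $\max h-\min h\le H$, where $H\ge1$, and put $p_k=K^{2h(k)}$. Every observation $X\succ Y$ has loss at most $3H\log K$. Its loss is at most $1/K$ if $\max_Xh>\max_Yh$.*

### 3.2. A Better Starting Point

The entries of the MLE can differ by enormous factors. Part of its advantage over $\boldsymbol u$ nevertheless survives if we keep only the quantile group of each entry. Fix an integer $t\ge1$ with $t2^t\le K$, and let $g=\lceil K/t\rceil$.

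**Lemma 2** *For every positive $\boldsymbol p$ there is $\boldsymbol z\in\{1,2,4,\dots,2^{t-1}\}^K$ such that, for all nonempty $C\subseteq A\subseteq\Omega$,*

$$\frac{g+z(A)}{z(C)}\le4g\,\frac{p(A)}{p(C)}.$$

Because $\boldsymbol z$ has a small range, the sums $g+z(A_i)$ can be estimated from a few of its entries, and we can try all values of those entries. Given positive estimates $\boldsymbol y$, the function

$$F_{\boldsymbol y}(\boldsymbol x)=\frac1n\sum_{i=1}^n\left\{\log y_i+\frac{x(A_i)}{y_i}-1-\log x(C_i)\right\}\tag{2}$$

is convex and satisfies $F_{\boldsymbol y}\ge R$. This leads to Algorithm 1.

> **Algorithm 1** Sampled Start
>
> **Input:** Observations $(C_i,A_i)$ and the integer $t$
>
> **Initialize:** $d=t2^t$ and a prime $P\in[K,2K]$; regard the categories as residues modulo $P$
>
> **for** all $\alpha,\beta\in\mathbb Z_P$ and $\boldsymbol\zeta\in\{1,2,4,\dots,2^{t-1}\}^d$ **do**
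> - set $y_i=g+(P/d)\sum_{j=1}^d\zeta_j\,I\{\alpha+j\beta\in A_i\}$ for $i=1,\dots,n$
> - minimize $F_{\boldsymbol y}$ over $[1,2^t]^K$ to additive error 1, and store the resulting vector
>
> **Output:** the stored vector with the largest likelihood, normalized

**Theorem 2** *On all data, Algorithm 1 has ratio $30\lceil K/t\rceil$ and running time $t^{t2^t}\mathrm{poly}(n,K)$. For $K\ge16$ and $t=\lfloor\log\log K\rfloor$, it runs in polynomial time and has ratio $O(K/\log\log K)$.*

On regular data, stable weaver iterations started from this output retain the guarantee.

## 4. Lower Bounds

### 4.1. Set Systems from Verifiers

A *verifier* for a 3SAT formula of size $\nu$ is a list of tests that can be generated and evaluated in time polynomial in $\nu$. Each test reads $q$ specified positions, not necessarily distinct, of a string over an alphabet $\Sigma$. If the formula is satisfiable, some string passes every test. Otherwise, no string passes more than a fraction $\sigma$ of the tests.

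**Lemma 3** *Verifiers exist with the following parameters.*

*(i) (Dinur et al., 2015, Theorem 1.4) $\sigma=1/\nu$, $|\Sigma|\le\nu^{O(1)}$ and $q=\lceil(\log\log\nu)^{c_0}\rceil$, for an absolute constant $c_0\ge1$ and all large $\nu$.*

*(ii) (Arora et al., 1998; Raz, 1998) Any fixed $\sigma>0$, with $q=2$ and $|\Sigma|$ depending only on $\sigma$.*

Part (i) is published with error $1/\mathrm{poly}(\nu)$, which a constant number of repetitions reduces to $1/\nu$. The sliding scale conjecture (Bellare et al., 1993) implies that (i) holds with constant $q$.

**Lemma 4** *Let $1/\eta\ge2$ be an integer, and take a verifier with $\sigma\le(\eta^4/8)^q$. In time polynomial in $\nu$, $|\Sigma|^q$ and $1/\eta$, one can construct a set $V$ with $|V|\ge2$ and lists $\mathcal C,\mathcal D$ of nonempty subsets of $V$ with the following properties, where $C$ and $D$ are uniform members of the two lists.*

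*(i) If the formula is satisfiable, some $S\subseteq V$ meets every set in $\mathcal C$ and has $\Pr(S\cap D\ne\varnothing)\le\eta$.*

*(ii) If it is unsatisfiable, then for all $\theta:V\to\mathbb R$ and $a,b\in\mathbb R$,*

$$\mathbb E\big(a-\max_C\theta\big)_++\mathbb E\big(\max_D\theta-b\big)_+\ge(1-\eta)(a-b)_+.\tag{3}$$

### 4.2. Data with a Large Number of Categories

Given the output of Lemma 4 and an integer $m\ge1$, put

$$M=m|V|,\qquad N=\lceil2\log|V|\rceil,\qquad K=(N+2)M.$$

Partition $\Omega$ into blocks $B_0,\dots,B_N$ of size $M$ and blocks $T_v$, $v\in V$, of size $m$. The data consist of a round robin of weight $\eta$ and the following $N+2$ random observations, each of weight 1. All random choices are uniform and independent.

- **(a)** For each $j=1,\dots,N$: $\{k\}\succ B_j$, where $k\in B_{j-1}$.
- **(b)** $X\succ B_0$, where $C\in\mathcal C$, $i\in\{1,\dots,m\}$, and $X$ consists of the $i$-th category of $T_v$ for each $v\in C$.
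- **(c)** $\{k\}\succ\bigcup_{v\in D}T_v$, where $k\in B_N$ and $D\in\mathcal D$.

The weights have common denominator $M|\mathcal C||\mathcal D|K(K-1)/\eta$. Categories in the blocks $B_j$ are reported only as singletons, so the data are regular.

The chain (a) can be fitted well only if the probabilities fall steeply from $B_0$ to $B_N$. Observations (b) and (c) close the chain into a cycle. For a satisfiable formula, they permit this fall at little cost. For an unsatisfiable formula, (3) makes them cancel nearly everything that the chain gains.

**Lemma 5** *If the formula is satisfiable, then $\inf R\le1/K+6\eta\log K$. If it is unsatisfiable, then*

$$\inf R\ge\log\frac K{N+2}-1-2\eta\log K.$$

When $\eta\log K$ is small, the values of $G^*$ in the two cases differ by a factor of order at least $K/N$. The number $N$ does not depend on $m$, so we can increase $m$ until $N$ is barely larger than $\log\log K$. This gives the main result.

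**Theorem 3** *Consider polynomial-time algorithms, required to work only on regular data with large $K$.*

*(i) There is an absolute constant $c$ such that no algorithm has ratio*

$$\frac K{\log\log K\,(\log\log\log K)^c},$$

*unless 3SAT formulas of size $\nu$ can be decided in time $2^{\nu^{o(1)}}$.*

*(ii) Under the sliding scale conjecture and the exponential time hypothesis, there is $c'>0$ such that no algorithm has ratio $c'K/\log\log K$.*

*(iii) Unless P = NP, no algorithm has ratio $K^{1-\epsilon}$ for any fixed $\epsilon>0$.*

**Remark 1** *Under the hypothesis of (i), Theorems 2 and 3 identify two terms of the best log-likelihood error per observation attainable in polynomial time:*

$$\log K-(1+o(1))\log\log\log K.$$

### 4.3. Tied Rankings with Few Possible Outcomes

Races and choice experiments usually offer only a few alternatives at a time. For such data, the guarantee of Theorem 1 is exactly optimal unless P = NP.

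**Theorem 4** *Fix an integer $r\ge3$ and $0<\epsilon<1/3$. For regular data with $|C_i|\le2$ and $|A_i|\le r$, it is NP-hard to distinguish $G^*\ge1-\epsilon$ from $G^*\le1/r+\epsilon$. Hence no polynomial-time algorithm has a constant ratio smaller than $r$ on these data, unless P = NP.*

The remaining case $r=2$ is the Bradley–Terry model, whose log-likelihood is concave in $\log\boldsymbol p$.

## 5. Conclusion

The worst-case ratio of the stable weaver algorithm can be improved by a factor of order $\log\log K$ in polynomial time. Unless 3SAT can be decided in time $2^{\nu^{o(1)}}$, this is the largest possible improvement up to a power of $\log\log\log K$. We remove that remaining factor only under the additional hypotheses of Theorem 3(ii). With at most $r\ge3$ possible outcomes per observation, the ratio $r$ cannot be improved unless P = NP. These results are asymptotic and concern arbitrary data, and Algorithm 1 is meant to locate the threshold rather than to replace the iteration in practice. They show that substantially stronger global guarantees require conditions beyond Assumptions 1 and 2, such as a sampling model or a restricted design.

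## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1):193–210, 1999.

Bellare, M., Goldwasser, S., Lund, C., and Russell, A. Efficient probabilistically checkable proofs and applications to approximation. In *ACM Symposium on Theory of Computing*, 1993.

Chor, B. and Goldreich, O. On the power of two-point based sampling. *Journal of Complexity*, 5(1):96–106, 1989.

Dinur, I. and Safra, S. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254, 2004.

Dinur, I., Harsha, P., and Kindler, G. Polynomially low error PCPs with polyloglog n queries via modular composition. In *ACM Symposium on Theory of Computing*, 2015. Theorem numbering from arXiv:1505.06362.

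Dong, F. and Yin, G. Maximum likelihood estimation for incomplete multinomial data via the weaver algorithm. *Statistics and Computing*, 28:1095–1117, 2018.

Feldman, V. Optimal hardness results for maximizing agreements with monomials. *Electronic Colloquium on Computational Complexity*, TR06-032, 2006.

Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. Efficient algorithms for learning from coarse labels. In *Conference on Learning Theory*, 2021.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40(3):878–914, 2011.

Huang, T. K., Weng, R. C., and Lin, C. J. Generalized Bradley–Terry models and multi-class probability estimates. *Journal of Machine Learning Research*, 7:85–115, 2006.

Hunter, D. R. MM algorithms for generalized Bradley–Terry models. *The Annals of Statistics*, 32(1):384–406, 2004.

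Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

Turnbull, B. W. The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society: Series B*, 38(3):290–295, 1976.

Zhang, C. and Yin, G. Fast and stable maximum likelihood estimation for incomplete multinomial models. In *International Conference on Machine Learning*, PMLR 97, 2019.

## Supplementary Material

Throughout, $\bar p(A)=p(A)/|A|$.

### A. Proofs for Section 3.1

**Proof of Lemma 1.** We always have $p(X\cup Y)/p(X)\le K^{2H+1}\le K^{3H}$. If $\max_Xh>\max_Yh$, then $p(Y)/p(X)\le K\cdot K^{-2}$, and $\log(1+1/K)\le1/K$. ∎

**Proof of Theorem 1.** The upper bound follows from monotonicity, $G(\boldsymbol u)\ge1/\max_i|A_i|$ and $G^*\le1$. In the example, every reported set has size 1 or 3, so the data are regular.

*Local maximum.* The function $\xi\mapsto\log(1+e^\xi)$ is convex, with slope $|Y|/(|X|+|Y|)$ at $\xi=\log(|Y|/|X|)$. Therefore

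$$\left(1+\frac{|X|}{|Y|}\right)\left\{\log\left(1+\frac{p(Y)}{p(X)}\right)-\log\left(1+\frac{|Y|}{|X|}\right)\right\}\ge\log\bar p(Y)-\log\bar p(X).$$

Sum this inequality over Table 2 with the base weights. In the role of $Y$, the sets $U_j\cup W_j$, $W_j$ and $E$ have weights $w_{j-1}=6w_j/7$, $w_j/7$ and $w_J$. In the role of $X$, the set $X_j$ has weight $w_j$, and $X_E$ has weight $1+\sum_{j=1}^Jw_j/7=w_J$.

Apply Jensen's inequality to $\log\bar p(X)$, conditionally on $|X|$. The terms for $E$ and $X_E$ then cancel. The total loss of Table 2 at $\boldsymbol p$, minus its value at $\boldsymbol u$, is thus at least

$$\sum_{j=1}^J\frac{w_j}7\,\Phi\!\left(\log\frac{\bar p(U_j)}{\bar p(W_j)}\right),\qquad\Phi(\xi)=6\log\frac{e^\xi+1}2-\xi-6\log\frac{e^\xi+2}3.$$

Here $\Phi(0)=0$, $\Phi'(0)=3-1-2=0$ and $\Phi''(0)=3/2-4/3>0$. The sum is therefore nonnegative near $\boldsymbol u$. The loss of the round robin is uniquely minimized on the simplex at $\boldsymbol u$, since $(p_k+p_j)^2\ge4p_kp_j$ with equality only when $p_k=p_j$. Hence $\boldsymbol u$ is a strict local maximum of $L$.

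*Value at $\boldsymbol u$.* Each observation has loss at least $\log(|Y|/3)$. For $1\le j\le J$, the observations with $Y=U_j\cup W_j$ or $Y=W_j$ have $|Y|\ge2^j$ and total weight at most $2w_j$. The round robin satisfies the same bounds with $j=0$, and $|E|\ge2^J$. The total weight of the data is at least $w_J$, so

$$R(\boldsymbol u)\ge\log\frac{2^J}3-2\log2\sum_{j=0}^J(J-j)\left(\frac67\right)^{J-j}\ge\log K-O(1).$$

*Global maximum.* Let $h=-j$ on $U_j$, $h=-J-1$ on $E$, and $h=-J-2$ on every $W_j$. The first three rows of Table 2 satisfy $\max_Xh>\max_Yh$. The last row and the round robin have total weight at most 3. Lemma 1 gives

$$\inf R\le\frac1K+\frac{9(J+1)\log K}{w_J},$$

which tends to zero because $\log K=O(J)$. ∎

### B. Proofs for Section 3.2

**Proof of Lemma 2.** Sort the categories by increasing $p_k$, and cut the list into consecutive groups of size $g$, the last possibly smaller. There are at most $t$ groups. Give their members the values $z_k=1,2,4,\dots$ in order.

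Let $c$ be the last member of $C$ in the list. The categories up to and including $c$ have total value at most $2gz_c\le2g\,z(C)$. Each later member of $A$ has $p_k\ge p_c\ge p(C)/|C|$, so there are at most $|C|p(A)/p(C)$ of them. Each has $z_k\le2^t\le g$. Since $1\le|C|\le z(C)$,

$$g+z(A)\le g\,z(C)\left\{3+\frac{p(A)}{p(C)}\right\}\le4g\,z(C)\frac{p(A)}{p(C)}.\qquad∎$$

**Proof of Theorem 2.** Fix any positive $\boldsymbol p$, and take $\boldsymbol z$ from Lemma 2. Choose $\alpha,\beta$ independently and uniformly. Since $d\le P$, the residues $k_j=\alpha+j\beta$, $1\le j\le d$, are uniform and pairwise independent. Set $\zeta_j=z_{k_j}$ if $k_j$ is a category, and $\zeta_j=1$ otherwise. Then

$$\mu_i:=\mathbb Ey_i=g+z(A_i),\qquad\operatorname{Var}y_i\le\frac Pd\sum_{k\in A_i}z_k^2\le\frac{2K\,2^{t-1}}{t2^t}\,z(A_i)\le g\,z(A_i).$$

Take expectations in the identity

$$\frac1{y_i}=\frac1{\mu_i}-\frac{y_i-\mu_i}{\mu_i^2}+\frac{(y_i-\mu_i)^2}{\mu_i^2y_i}$$

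and use $y_i\ge g$. This gives

$$\mathbb E\frac{z(A_i)}{y_i}\le\frac{z(A_i)}{\mu_i}+\frac{z(A_i)^2}{\mu_i^2}\le2.$$

Also $\mathbb E\log y_i\le\log\mu_i$. By (2) and Lemma 2,

$$\mathbb EF_{\boldsymbol y}(\boldsymbol z)\le1+\frac1n\sum_{i=1}^n\log\frac{g+z(A_i)}{z(C_i)}\le R(\boldsymbol p)+\log(4g)+1.$$

Some triple $(\alpha,\beta,\boldsymbol\zeta)$ examined by the algorithm has $F_{\boldsymbol y}(\boldsymbol z)$ no larger than this bound. The vector $\boldsymbol x$ stored for that triple satisfies

$$R(\boldsymbol x)\le F_{\boldsymbol y}(\boldsymbol x)\le R(\boldsymbol p)+\log(4g)+2.$$

As $\boldsymbol p$ was arbitrary, the ratio is at most $4e^2g<30g$.

On the box, every partial derivative of $F_{\boldsymbol y}$ lies in $[-1,1]$, and the box has diameter at most $K^{3/2}$. Projected gradient descent with averaging therefore reaches additive error 1 in $O(K^4)$ steps, and inverse-polynomial numerical precision suffices. There are $P^2t^d$ minimizations, and the likelihoods of their rational outputs can be compared exactly in polynomial time. For $t=\lfloor\log\log K\rfloor$, we have $2^t\le(\log K)^{0.7}$, so $t^d=\exp(t2^t\log t)=K^{o(1)}$. ∎

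### C. Proof of Lemma 4

*Construction.* Let $\tau$ be the number of tests. A *view* is a test together with an accepted assignment of symbols to the positions it reads. Let $V$ consist of all views and two dummy elements. For each test, $\mathcal C$ contains the set of its views together with the dummies.

For each triple consisting of a test, one of its $q$ queries and a symbol, form the set of all views, of any test, that assign this symbol to the queried position. Choose a prime $P$ between $\tau q|\Sigma|/\eta$ and twice that number. Pad these $\tau q|\Sigma|$ sets with empty sets to obtain a list $(E_i)_{i\in\mathbb Z_P}$. Put $\pi=\tau q/P\le\eta$ and $d=\lfloor\eta/\pi\rfloor$, so that

$$1\le d\le P,\qquad\eta/2\le d\pi\le\eta.$$

For each $\alpha,\beta\in\mathbb Z_P$, the list $\mathcal D$ contains $\bigcup_{j=1}^dE_{\alpha+j\beta}$ together with the dummies.

For a set $S$ of views, let $\ell(x)$ be the number of different symbols that members of $S$ assign to position $x$. Let $\bar\ell$ be the mean of $\ell$ over the $\tau q$ queries. For a uniform $i\in\mathbb Z_P$,

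$$\Pr(S\cap E_i\ne\varnothing)=\pi\bar\ell.\tag{4}$$

*Part (i).* Let $S$ consist of the views of a string that passes every test. It meets every set in $\mathcal C$ and has $\bar\ell=1$. By (4) and a union bound, $\Pr(S\cap D\ne\varnothing)\le d\pi\le\eta$.

*Part (ii).* We first show that every $S\subseteq V$ satisfies

$$\Pr(S\cap C=\varnothing)+\Pr(S\cap D\ne\varnothing)\ge1-\eta.\tag{5}$$

This is immediate if $S$ contains a dummy or meets at most a fraction $\eta$ of $\mathcal C$, so assume neither. By Markov's inequality, at most a fraction $\eta/2$ of the tests have a mean of $\ell$ over their queries exceeding $2\bar\ell/\eta$. Thus at least a fraction $\eta/2$ of the tests have both a view in $S$ and a mean at most $2\bar\ell/\eta$.

Form a random string by choosing independently and uniformly, at each position $x$, one of the $\ell(x)$ symbols assigned by $S$. Use an arbitrary symbol if $\ell(x)=0$. By the arithmetic–geometric mean inequality, each test just described accepts with probability at least $\{\eta/(2\bar\ell)\}^q$. Consequently

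$$\left(\frac{\eta^4}8\right)^q\ge\sigma\ge\frac\eta2\left(\frac\eta{2\bar\ell}\right)^q\ge\left(\frac{\eta^2}{4\bar\ell}\right)^q,$$

and $\bar\ell\ge2/\eta^2$.

For uniform $\alpha,\beta$, the number of $j\le d$ with $S\cap E_{\alpha+j\beta}\ne\varnothing$ has mean $d\pi\bar\ell\ge1/\eta$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality shows that it is zero with probability at most $\eta$, which proves (5).

Inequality (3) is trivial if $a\le b$. Otherwise, apply (5) to $S=\{v:\theta(v)>\xi\}$ and integrate over $\xi\in[b,a]$. The result follows from

$$\int_b^aI\{\max_C\theta\le\xi\}\,d\xi\le(a-\max_C\theta)_+,\qquad\int_b^aI\{\max_D\theta>\xi\}\,d\xi\le(\max_D\theta-b)_+.\qquad∎$$

### D. Proofs for Section 4.2

**Proof of Lemma 5.** Suppose that the formula is satisfiable, and take $S$ from Lemma 4(i). Define

$$h=-j\ \text{ on }B_j,\qquad h=1\ \text{ on }T_v\ (v\in S),\qquad h=-N-1\ \text{ on }T_v\ (v\notin S).\tag{6}$$

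The condition $\max_Xh>\max_Yh$ holds throughout (a) and (b), and it holds in (c) whenever $D\cap S=\varnothing$. The remaining observations, including the round robin, have weight at most $2\eta$. The total weight is at least $N+2$. Lemma 1 with $H=N+2$ gives $\inf R\le1/K+6\eta\log K$.

Suppose now that the formula is unsatisfiable. Fix $\boldsymbol p$, and put $\lambda_j=\log\bar p(B_j)$ and $\theta(v)=\log\bar p(T_v)$. For $y>0$, the function $x\mapsto\log(1+y/x)$ is convex on $(0,\infty)$. For fixed $Y$ and random $X$, we therefore have

$$\mathbb E\log\left\{1+\frac{p(Y)}{p(X)}\right\}\ge\log\left\{1+\frac{p(Y)}{\mathbb Ep(X)}\right\}\ge\{\log p(Y)-\log\mathbb Ep(X)\}_+.\tag{7}$$

We apply (7) to each part of the data.

- The total loss in (a) is at least
$$\sum_{j=1}^N(\log M+\lambda_j-\lambda_{j-1})_+\ge(N\log M+\lambda_N-\lambda_0)_+.$$
- In (b), conditionally on $C$, we have $\mathbb Ep(X)\le|V|\exp(\max_C\theta)$, while $p(B_0)=m|V|e^{\lambda_0}$. The loss is at least $\mathbb E(\lambda_0+\log m-\max_C\theta)_+$.
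- In (c), conditionally on $D$, we have $p(Y)\ge m\exp(\max_D\theta)$. The loss is at least $\mathbb E(\max_D\theta-\lambda_N+\log m)_+$.

Put $\xi=\lambda_0-\lambda_N+2\log m$ and $\Lambda=N\log M+2\log m$. By (3) with $a=\lambda_0+\log m$ and $b=\lambda_N-\log m$, the total loss is at least

$$(\Lambda-\xi)_++(1-\eta)\xi_+\ge(1-\eta)\Lambda.$$

The total weight is $N+2+\eta\le(N+2)/(1-\eta)$, so $R(\boldsymbol p)\ge(1-2\eta)\Lambda/(N+2)$. Finally,

$$\frac\Lambda{N+2}=\log M-\frac{2\log|V|}{N+2}$$

lies between $\log M-1$ and $\log K$, and $M=K/(N+2)$. ∎

**Proof of Theorem 3.** *(i)* Use the verifier of Lemma 3(i), and set

$$1/\eta=\lfloor\nu^{1/(5q)}\rfloor,\qquad m=2^{\lceil\eta^{-1/2}\rceil}.$$

For large $\nu$, we have $(\eta^4/8)^q\ge\nu^{-4/5}8^{-q}\ge1/\nu$, so Lemma 4 applies. Its running time and output size are $\nu^{O(q)}$, and hence $N=O(q\log\nu)$.

The quantity $\eta^{-1/2}$ grows faster than every power of $\log\nu$. It follows that

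$$\log K=\Theta(\eta^{-1/2})=\nu^{o(1)},\qquad\eta\log K\to0,$$

and that the data can be listed in time $K^{O(1)}$. Moreover,

$$\log\log K\sim\frac{\log\nu}{10q},\qquad\log\log\log K\sim\log\log\nu.$$

Let $c=2c_0+1$ and $f(K)=\log\log K\,(\log\log\log K)^c$. Then

$$N+2=O(q^2\log\log K)=o(f(K)).$$

By Lemma 5, for large $\nu$ we have $G^*\ge1/2$ if the formula is satisfiable, and $G^*\le3(N+2)/K$ if it is not. In the first case, an algorithm with ratio $K/f(K)$ returns $\hat{\boldsymbol p}$ with

$$G(\hat{\boldsymbol p})\ge\frac{f(K)}{2K}>\frac{3(N+2)}K.$$

Comparing the rational numbers $L(\hat{\boldsymbol p})$ and $\{3(N+2)/K\}^n$ therefore decides satisfiability. The total time is $K^{O(1)}=2^{\nu^{o(1)}}$.

*(ii)* Make the same choices with constant $q$. Then $\log K=\Theta(\nu^{1/(10q)})$, $\eta\log K\to0$, and $N+2\le c_1\log\log K$ for a constant $c_1$. An algorithm with ratio $K/(7c_1\log\log K)$ would decide 3SAT in time $2^{O(\nu^{1/10})}$. After duplicate clauses are removed, $\nu^{1/10}$ is sublinear in the number of variables. This contradicts the exponential time hypothesis, which excludes such an algorithm.

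*(iii)* Fix an integer $1/\eta\ge2$ with $8\eta<\epsilon$, use Lemma 3(ii) with $\sigma=(\eta^4/8)^2$, and take $m=\nu$. The construction takes polynomial time, and $N=O(\log K)$. The two bounds on $G^*$ from Lemma 5 differ by a factor $K^{1-8\eta-o(1)}$, which exceeds $K^{1-\epsilon}$ for large $\nu$. ∎

### E. Proof of Theorem 4

*Construction.* Fix a large integer $1/\eta$, and apply Lemmas 3(ii) and 4. Use observations (a)–(c) with the following changes: each $T_v$ is the single category $v$, each $B_j$ has size $r-1$, and $N=(2|V|+r)/\eta$.

Next split each realized observation $X\succ Y$ of (b) and (c), in the way a long clause is split into short ones. Write $X=\{x_1,\dots,x_l\}$, and introduce new categories $z_1,\dots,z_l$ for this observation. Replace it by the following $|X|+|Y|$ observations, each with the original weight:

$$\{z_1\}\succ\{y\}\ \ (y\in Y),\qquad\{x_j,z_{j+1}\}\succ\{z_j\}\ \ (1\le j<l),\qquad\{x_l\}\succ\{z_l\}.\tag{8}$$

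The new observations have total weight at most $2|V|+r=\eta N$. Finally, add a round robin of weight $\eta$ on all categories.

The resulting data are regular and satisfy $|C_i|\le2$ and $|A_i|\le r$. Their total weight lies between $N$ and $(1+2\eta)N$. The weights have common denominator $(r-1)|\mathcal C||\mathcal D|K(K-1)/\eta$, so the data have polynomial size.

*Effect of splitting.* Let $\phi(k)=\log p_k$, and call $(\max_Y\phi-\max_X\phi)_+$ the *hinge* of $X\succ Y$. When $|X|\le2$ and $|Y|=1$, the loss differs from the hinge by at most $\log2<1$. We claim that the sum of the hinges in (8), minimized over $\phi(z_1),\dots,\phi(z_l)$, equals the hinge of the original observation.

For the lower bound, let $\mu=\max_X\phi$, and put

$$e_0=(\max_Y\phi-\mu)_+,\qquad e_j=(\phi(z_j)-\mu)_+\ \ (1\le j\le l),\qquad e_{l+1}=0.$$

The first group in (8) contributes at least $e_0-e_1$. The observation in which $z_j$ loses contributes at least $e_j-e_{j+1}$. These bounds sum to $e_0$.

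For the upper bound, let $x_{j^*}$ maximize $\phi$ on $X$. Set $\phi(z_j)=\max_Y\phi$ for $j\le j^*$, and $\phi(z_j)=\phi(x_j)$ for $j>j^*$. Every hinge vanishes except possibly the one in which $z_{j^*}$ loses, and that hinge is at most $e_0$. This proves the claim.

*Satisfiable formula.* Let $\Gamma=\log(r/\eta)$. On the original categories, put $\phi=\Gamma h$ with $h$ from (6), and extend $\phi$ by the choice just described. Each observation in (a) has loss at most $\eta$. The hinges of (b) vanish, and those of (c) have mean at most $\eta(N+1)\Gamma$. Passing from hinges to losses in (8) adds at most $\eta N$. The round robin contributes at most $\eta\{(N+2)\Gamma+1\}$. Hence

$$\inf R=O\big(\eta\log(r/\eta)\big).$$

*Unsatisfiable formula.* Fix $\boldsymbol p$, and put $\lambda_j=\log\bar p(B_j)$ and $\xi=\lambda_0-\lambda_N$. By (7) and convexity, the $j$-th random observation in (a) has loss at least

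$$\log\{1+(r-1)e^{\lambda_j-\lambda_{j-1}}\}\ge\log r+\frac{r-1}r(\lambda_j-\lambda_{j-1}).$$

The total loss in (a) is nonnegative, so it is at least $(N\log r-\xi_+)_+$.

Since $\max_{B_0}\phi\ge\lambda_0$, the mean hinge of (b) is at least $\mathbb E(\lambda_0-\max_C\phi)_+$. The mean of $\phi$ on $B_N$ is at most $\lambda_N$, so by Jensen's inequality the mean hinge of (c) is at least $\mathbb E(\max_D\phi-\lambda_N)_+$. By (3) and the claim, the split observations have total loss at least $(1-\eta)\xi_+-\eta N$. Adding the two contributions gives a total loss of at least $(1-\eta)N\log r-\eta N$. For small $\eta$, therefore,

$$\inf R\ge\frac{(1-\eta)\log r-\eta}{1+2\eta}.$$

As $\eta\to0$, the bounds in the two cases tend to $0$ and $\log r$. A sufficiently small constant $\eta$, depending only on $r$ and $\epsilon$, gives $G^*\ge1-\epsilon$ in the first case and $G^*\le1/r+\epsilon$ in the second. ∎
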